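\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ul}{\underline}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title[Limits of the Drift-to-Variance Rule]{On the Limits of the Drift-to-Variance Rule in Drawdown Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
B\"auerle and Bayraktar showed that, for a one-dimensional diffusion whose control set does not depend on the state, maximizing $\mu/\sigma^2$ makes $X-\alpha\max X$ stochastically largest in the quadratic variation clock. We determine how far this extends, assuming that the largest ratio $b(x)$ and some strictly smaller ratio are attained by regular feedback controls. The ordering holds for all $\alpha\in[0,1]$ and all initial states if and only if $b$ is nondecreasing. Otherwise there is an initial state from which no admissible process has both the smallest drawdowns and the largest drawups, whatever time changes are used. We also maximize the probability of reaching a target that trails the running minimum before a floor that trails the running maximum. If the smallest ratio is attained by a regular feedback, it is optimal to use it until the range of the path enters a switching region, and to use the largest ratio afterwards. Whenever both barriers can move, there are two-regime models in which maximizing $\mu/\sigma^2$ succeeds with probability below $\eps$, while a single switch succeeds with probability above $1-\eps$.
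\end{abstract}

\maketitle

\noindent{\small\textsc{Key words:} Controlled Diffusion, Stochastic Ordering, Drawdown, Drawup, Time Change.}

\noindent{\small\textsc{AMS subject classifications:} 60E15, 60H30, 93E20.}

\section{Introduction}\label{sec:intro}\noindent
Suppose that a controller steers a real-valued diffusion $X$ by selecting its drift $\mu$ and its volatility $\sigma$ from a set $\K(X_t)$. Write $b(x)$ for the largest value of $\mu/\sigma^2$ on $\K(x)$, and call the process $X^*$ that always uses this value \emph{extremal}. Pestien and Sudderth \cite{PS} proved that $X^*$ maximizes the probability of reaching a goal before ruin. B\"auerle and Bayraktar \cite{BB} explained this by a comparison of paths: if every process is run in the clock of its own quadratic variation, then $X^*$ is stochastically largest. When $\K$ does not depend on the state, they obtained the same ordering for $X_t-\alpha\max_{s\le t}X_s$, $\alpha\in[0,1]$, and concluded that $X^*$ minimizes the probability of a drawdown.

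Angoshtari, Bayraktar and Young \cite{ABY1} later verified that this conclusion survives in an investment model with a state-dependent ratio. With a random lifetime, the strategies that are optimal for drawdown and for ruin can differ \cite{ABY2}, but that criterion is sensitive to time changes. One might therefore hope that state independence can be dropped from the drawdown ordering, and that $X^*$ is optimal for all time change invariant criteria that penalize falls and reward rises. We show that both hopes fail, and we locate the boundary.

The obstruction arises at the start of the path. While the running extremes are still close to the current state, pushing the process down has, to first order, the effect of lowering its starting point. So $X^*$ can be optimal only if its own performance is monotone in the starting point. We assume throughout that $b$ and some ratio $\ul b<b$ are attained by regular feedback controls (Definition~\ref{def:regular}), and we obtain the following results.

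First, the drawdown ordering of \cite{BB}, with the clocks used there, holds for all $\alpha\in[0,1]$ and all initial states if and only if $b$ is nondecreasing (Theorem~\ref{thm:order}). The same condition is necessary and sufficient for the existence, from every initial state, of any process that is extremal for drawdowns and drawups together, even with arbitrary couplings and time changes (Theorem~\ref{thm:noclock}). For a single fixed $\alpha\in(0,1)$ we do not have a characterization, but one mean-reverting model violates the ordering for every $\alpha\in(0,1]$.

Second, we maximize the probability of reaching a target $u(\min X)$ before a floor $\ell(\max X)$, where $\ell$ and $u$ are continuous and nondecreasing with $\ell(y)<y<u(y)$. The process $X^*$ is optimal from $x$ exactly when its success probability has a nonnegative derivative at $x$. If the derivative is negative and $\ul b$ is the smallest ratio, an optimal control starts with $\ul b$ and switches once to $b$ (Theorem~\ref{thm:switch}).

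Third, the worst-case loss from using $X^*$ in this problem is either zero or one (Theorem~\ref{thm:gap}). If $\ell$ is constant on $[x,u(x)]$ or $u$ is constant on $[\ell(x),x]$, then $X^*$ is optimal in every model. For all other barriers there are two-regime models in which it loses more than $1-\eps$ in success probability.

The sufficiency of monotonicity is a small variation of the argument in \cite{BB}, and the case of one fixed barrier is in line with \cite{PS,ABY1}. For uncontrolled diffusions, the probability that a drawdown precedes a drawup was computed in \cite{HV,PVH}; see also \cite{ZH}. We use these formulas, that of Lehoczky \cite{Leh}, and the martingales of Az\'ema and Yor \cite{AY,CEO}, deriving what we need. To our knowledge the necessity statements, the optimal control and the examples are new.

Section~\ref{sec:mod} sets up the model and characterizes the drawdown ordering. Section~\ref{sec:race} solves the problem with trailing barriers, and Section~\ref{sec:special} contains the examples.

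\section{The Model}\label{sec:mod}\noindent
Let $\K(y)\subset\R\times(0,\infty)$ for $y\in\R$. The class $\A(x)$ consists of all processes
\[
dX_t=\mu_t\,dt+\sigma_t\,dB_t,\qquad X_0=x,\qquad(\mu_t,\sigma_t)\in\K(X_t),
\]
on any filtered probability space with a Brownian motion $B$. The coefficients are progressively measurable, with $\int_0^t(|\mu_s|+\sigma_s^2)\,ds<\infty$ for all $t$ and $\int_0^\infty\sigma_s^2\,ds=\infty$. The last condition, which is implicit in \cite{BB}, makes the inverse $T$ of $t\mapsto\int_0^t\sigma_s^2\,ds$ finite. By \cite[Theorem 3.4.6]{KS}, the process $Y_t:=X_{T(t)}$ satisfies
\begin{equation}\label{eq:Y}
dY_t=\beta_t\,dt+dW_t,\qquad \beta_t=\mu_{T(t)}/\sigma^2_{T(t)},
\end{equation}
for a Brownian motion $W$. We put
\[
I_t:=\min_{s\le t}Y_s,\qquad M_t:=\max_{s\le t}Y_s,
\]
and call $M-Y$ the \emph{drawdown} and $Y-I$ the \emph{drawup}. Decorations carry over, so that $Y^*,I^*,M^*$ belong to $X^*$.

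\begin{definition}\label{def:regular}
A \emph{regular feedback} is a selection $y\mapsto(\mu(y),\sigma(y))\in\K(y)$ such that $\sigma$ is continuous and bounded, and the ratio $\mu/\sigma^2$ is locally Lipschitz with linear growth.
\end{definition}

Our \emph{standing assumption} is that there are two regular feedbacks whose ratios $b$ and $\ul b$ satisfy
\begin{equation}\label{eq:H}
\ul b(y)<b(y)=\sup\{\mu/\sigma^2:(\mu,\sigma)\in\K(y)\},\qquad y\in\R.
\end{equation}
The second feedback ensures that the controller has a choice. We say that $\ul b$ is \emph{the smallest ratio} if moreover $\ul b(y)\le\mu/\sigma^2$ on $\K(y)$ for all $y$; this is assumed only where stated.

The two feedbacks produce processes $X^*,\ul X\in\A(x)$ with
\[
dY^*_t=b(Y^*_t)\,dt+dW_t,\qquad d\ul Y_t=\ul b(\ul Y_t)\,dt+dW_t .
\]
Any process \eqref{eq:Y} can be continued from a stopping time $\zeta$ as the strong solution with drift $b$. Undoing the time change gives an element of $\A(x)$ again, because the feedback volatility is positive, continuous and bounded. When this is applied to $\ul Y$, we call the result the \emph{one-switch process} with switching time $\zeta$.

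The proof of \cite[Theorem 2.2]{BB} applies Gronwall's lemma to $(Y-Y^*)^+$ and shows that
\begin{equation}\label{eq:comp}
Y\le Y^*
\end{equation}
when $Y^*$ is driven by the Brownian motion in \eqref{eq:Y}. Symmetrically, $\ul Y\le Y$ if $\ul b$ is the smallest ratio.

We write $(Z_t)\le_{st}(Z'_t)$ if $\E h(Z_{t_1},\dots,Z_{t_n})\le\E h(Z'_{t_1},\dots,Z'_{t_n})$ for all $t_1,\dots,t_n$ and all bounded measurable $h$ that are nondecreasing in each variable. Statement (b) below is the ordering of \cite[Theorem 2.4]{BB}.

\begin{theorem}\label{thm:order}
Under the standing assumption the following are equivalent.
\begin{enumerate}
\item[(a)] The function $b$ is nondecreasing.
\item[(b)] $(Y_t-\alpha M_t)\le_{st}(Y^*_t-\alpha M^*_t)$ for all $x\in\R$, $X\in\A(x)$ and $\alpha\in[0,1]$.
\item[(c)] $\E[M^*_t-Y^*_t]\le\E[M_t-Y_t]$ for all $x\in\R$, $X\in\A(x)$ and $t>0$.
\end{enumerate}
\end{theorem}

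\begin{proof}
Assume (a), use the coupling \eqref{eq:comp}, and let $G=Y^*-Y\ge0$. Then $G'=b(Y^*)-\beta\ge b(Y)-\beta\ge0$. Hence $Y_s\le Y^*_s\le Y_s+G_t$ for $s\le t$, and so
\begin{equation}\label{eq:G}
0\le M^*_t-M_t\le G_t,\qquad 0\le I^*_t-I_t\le G_t .
\end{equation}
This gives (b) pathwise. Taking $\alpha=1$ in (b) gives (c).

Now assume (c). Let $Y^y$ be the solution with drift $b$ started at $y$, with the same $W$ for all $y$, and put $w_t(y)=\E[M^y_t-Y^y_t]$. By linear growth, $Y^y$ and every one-switch process from $y$ are bounded on $[0,t]$ by $C_t(1+|y|+\max_{s\le t}|W_s|)$. The path $Y^y$ depends continuously on $y$, so $w_t$ is continuous.

We claim that $w_t$ is nonincreasing. Fix $x$, and choose $r,\delta>0$ such that $\ul b(y)\le b(y')-\delta$ for all $y,y'\in[x-r,x+r]$. For $\eta>0$, let $Y$ be the one-switch process from $x$ that switches at the first time $\zeta$ at which it meets $Y^{x-\eta}$. Let
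\[
E_\eta=\Big\{\max_{s\le\eta/\delta}|W_s|\le r/2\Big\}.
\]
If $\eta$ is small, then $\eta/\delta<t$, and on $E_\eta$ both processes remain in $[x-r,x+r]$ until time $\eta/\delta$. Their difference therefore decreases from $\eta$ at rate at least $\delta$, reaches zero at time $\zeta\le\eta/\delta$, and stays there. Thus on $E_\eta$ we have $Y_t=Y^{x-\eta}_t$ and
\[
M_t-M^{x-\eta}_t\le\eta\,\mathbf 1\big\{M^{x-\eta}_t<M^{x-\eta}_{\eta/\delta}+\eta\big\}.
\]
As $\eta\downarrow0$ the indicator tends to zero almost surely, since $M^x_t>x$. The probability of the complement of $E_\eta$ is exponentially small in $1/\eta$, so by the Cauchy--Schwarz inequality it contributes $o(\eta)$ to the expected drawdowns. From (c) we get
\[
w_t(x)\le\E[M_t-Y_t]\le w_t(x-\eta)+o(\eta).
\]
The upper left Dini derivative of the continuous function $w_t$ is thus nonpositive everywhere, which proves the claim.

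It remains to recover $b$ from $w_t$. We have
\[
M^x_t-Y^x_t=\max_{s\le t}\Big(W_s-W_t-\int_s^tb(Y^x_z)\,dz\Big).
\]
Replacing $b(Y^x_z)$ by $b(x)$ changes the expectation by $o(t)$ as $t\downarrow0$. Time reversal and scaling then give
\[
w_t(x)=\sqrt t\,\phi\big(b(x)\sqrt t\big)+o(t),\qquad\phi(c):=\E\max_{s\le1}(W_s-cs).
\]
The maximizer of $W$ on $[0,1]$ is almost surely unique and has mean $1/2$, so $\phi'(0)=-1/2$. Therefore $b(x)=\lim_{t\downarrow0}2\big(\sqrt t\,\phi(0)-w_t(x)\big)/t$ is a limit of nondecreasing functions.
\end{proof}

Theorem~\ref{thm:order} concerns the quadratic variation clock. To obtain an obstruction that applies to all clocks, we turn to a criterion that time changes do not affect.

\section{Maximizing the Probability of a Drawup before a Drawdown}\label{sec:race}\noindent
By a \emph{pair of barriers} we mean continuous nondecreasing functions $\ell,u:\R\to\R$ with $\ell(y)<y<u(y)$ for all $y$. Fix such a pair and define
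\[
\tau_-=\inf\{t\ge0:Y_t\le\ell(M_t)\},\qquad\tau_+=\inf\{t\ge0:Y_t\ge u(I_t)\},\qquad\tau=\tau_-\wedge\tau_+ .
\]
We wish to maximize the \emph{success probability}
\[
J(X):=\PP(\tau_+<\tau_-),\qquad X\in\A(x).
\]
It has the same value in the original clock. For $\ell(y)=y-a$ and $u(y)=y+a$, it is the probability that a drawup of size $a$ precedes a drawdown of size $a$.

For $i\le y\le m$, let $V(i,y,m)$ be the success probability of the extremal process started at $y$, with $I$ and $M$ replaced by $i\wedge I$ and $m\vee M$. Put $v(y)=V(y,y,y)$, so that $J(X^*)=v(x)$. Raising $i$ raises the target and raising $m$ raises the floor. Hence
\begin{equation}\label{eq:mono}
V\text{ is nonincreasing in $i$ and in $m$.}
\end{equation}
Let $\D=\{(i,y,m):i\le y\le m,\ \ell(m)<u(i)\}$.

\begin{lemma}\label{lem:basic}
Under any admissible control and from any initial state in $\D$, we have $\E\tau<\infty$ and $\tau_+\ne\tau_-$, and $(I,Y,M)$ stays in $\D$ on $[0,\tau]$. The function $V$ is continuous on $\D$.
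\end{lemma}

\begin{proof}
Before $\tau$ the process $Y$ stays in a compact interval, on which $\beta$ is bounded above. For large $\lambda$, the drift of the bounded process $e^{-\lambda Y}$ is then bounded below by a positive constant. Hence $\E\tau<\infty$.

For $t<\tau$ we have $\ell(M_t)<Y_t<u(I_t)$. Suppose that $\tau>0$ and $\ell(M_\tau)=Y_\tau=u(I_\tau)$. Then $I_\tau<Y_\tau<M_\tau$, so $I$ and $M$ are constant just before $\tau$, which contradicts the strict inequalities. Thus the state at $\tau$ is in $\D$, and $\tau_+\ne\tau_-$.

Finally, let initial states converge to a point of $\D$, and drive the extremal processes by the same $W$. The paths converge locally uniformly. If $\tau_-$ is finite, the limiting path takes values strictly below $Y_{\tau_-}$ immediately afterwards, while its floor does not decrease. It follows that the times $\tau_-$ converge almost surely in $[0,\infty]$. The same holds for $\tau_+$. Since the two limits differ, the indicators of success converge.
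\end{proof}

Both extremes can still change as long as $(I,M)$ lies in
\[
R=\{(i,m):i\le m,\ \ell(m)<i,\ m<u(i)\}.
\]
This set is open in $\{i\le m\}$ and contains the diagonal. It is preserved when $[i,m]$ is replaced by a subinterval. Let $\rho$ be the exit time of $(I,M)$ from $R$, and note that $\rho\le\tau$. Let $S$ be a scale function of $Y^*$, so that $S'>0$ and $S''=-2bS'$. For every admissible process,
\begin{equation}\label{eq:S}
dS(Y_t)=S'(Y_t)\,dW_t-S'(Y_t)\big(b(Y_t)-\beta_t\big)\,dt .
\end{equation}
The next lemma shows that the sensitivity of $V$ to the current state can only grow as the range of the path grows.

\begin{lemma}\label{lem:slope}
There is a continuous function $\kappa:R\to\R$ with the following properties.
\begin{enumerate}
\item[(i)] For $(i,m)\in R$, the function $V(i,y,m)$ is affine in $S(y)$ on $[i,m]$, with slope $\kappa(i,m)$. Moreover $v'(y)=\kappa(y,y)S'(y)$.
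\item[(ii)] If $[i,m]\subset[i',m']$ and $(i',m')\in R$, then $\kappa(i,m)\le\kappa(i',m')$. If equality holds, then $V(i,y,m)=V(i',y,m')$ for $y\in[i,m]$.
\item[(iii)] For each $X\in\A(x)$ there is a bounded progressive process $k$ with
\begin{equation}\label{eq:rep}
V(I_t,Y_t,M_t)=v(x)+\int_0^tk_s\,dS(Y_s),\qquad t\le\tau .
\end{equation}
Here $k_s=\kappa(I_s,M_s)$ for $s<\rho$, $\lim_{s\uparrow\rho}k_s>0$, and $k_s>0$ for $\rho\le s<\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof we apply $S$ to all spatial quantities, including the barriers, and write $y$ for $S(y)$. Then $Y$ is a continuous semimartingale and $Y^*$ is a local martingale.

Fix $(c,d)\in R$ with $c<d$. The functions $q(z)=V(c,c,z)$ and $p(z)=V(z,d,d)$ are continuous and nonincreasing on $[c,d]$. Let $c<i\le y\le m<d$. Neither barrier is hit before $Y^*$ leaves $(c,d)$. For $z\in[y,d]$, it reaches $z$ before $c$ with probability $(y-c)/(z-c)$, and there is a symmetric formula for the minimum. The strong Markov property at the exit time from $(c,d)$ gives
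\begin{equation}\label{eq:box}
\begin{split}
V(i,y,m)={}&q(m)\frac{m-y}{m-c}+\int_m^dq(z)\frac{y-c}{(z-c)^2}\,dz\\
&+p(i)\frac{y-i}{d-i}+\int_c^ip(z)\frac{d-y}{(d-z)^2}\,dz .
\end{split}
\end{equation}
This is affine in $y$, with slope
\[
\kappa(i,m)=-\frac{q(m)}{m-c}+\int_m^d\frac{q(z)\,dz}{(z-c)^2}+\frac{p(i)}{d-i}-\int_c^i\frac{p(z)\,dz}{(d-z)^2}.
\]
The slope does not depend on $(c,d)$ when $i<m$, and by continuity not when $i=m$ either. Every point of $R$ is covered by some $(c,d)$, so $\kappa$ is defined on all of $R$. Setting $i=y=m$ in \eqref{eq:box} and differentiating gives $v'(y)=\kappa(y,y)$. This proves (i).

For fixed $y$, the Stieltjes differentials in $(i,m)$ are
\begin{equation}\label{eq:diff}
d\kappa=-\frac{dq(m)}{m-c}+\frac{dp(i)}{d-i},\qquad dV=\frac{m-y}{m-c}\,dq(m)+\frac{y-i}{d-i}\,dp(i).
\end{equation}
In the situation of (ii), choose $c<i'$ and $d>m'$. Then
\[
\kappa(i',m')-\kappa(i,m)=\int_m^{m'}\frac{-dq(z)}{z-c}+\int_{i'}^i\frac{-dp(z)}{d-z}\ge0 .
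\]
Equality forces $q$ to be constant on $[m,m']$ and $p$ to be constant on $[i',i]$. By \eqref{eq:diff} the two values of $V$ then agree. This proves (ii).

For (iii), take $c<x<d$. Until $Y$ leaves $(c,d)$, integration by parts and \eqref{eq:diff} give
\[
dV(I,Y,M)=\kappa(I,M)\,dY+\frac{M-Y}{M-c}\,dq(M)+\frac{Y-I}{d-I}\,dp(I).
\]
The last two terms vanish, because $M$ moves only when $Y=M$ and $I$ moves only when $Y=I$. Letting $(c,d)$ run through the rational points of $R$ proves \eqref{eq:rep} for $t<\rho$. The integrand is bounded there. Indeed, it is at least $\kappa(x,x)$, it is at most $\kappa(c,d)$ while $[I,M]\subset[c,d]$, and it is always at most $1/(M-I)$. By continuity, \eqref{eq:rep} also holds at $t=\rho$.

At time $\rho$ we have $\ell(M_\rho)\le I_\rho<M_\rho\le u(I_\rho)$, with at least one equality. Suppose that $\ell(M_\rho)=I_\rho=:i$. From then until $\tau$ the minimum stays at $i$, and the target can be reached only when $Y=M=u(i)$. Put
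\[
F(m)=\exp\Big(-\int_m^{u(i)}\frac{dz}{z-\ell(z)}\Big),\qquad H(y,m)=F(m)-F'(m)(m-y).
\]
The derivative $F'(m)=F(m)/(m-\ell(m))$ is positive, continuous and of bounded variation. As above, integration by parts gives $dH(Y,M)=F'(M)\,dY$. Since $H(\ell(m),m)=0$ and $H(u(i),u(i))=1$, optional stopping for the extremal process shows that
\[
V(i,y,m)=H(y,m)\qquad\text{whenever }i\le\ell(m)\le y\le m\le u(i).
\]
So \eqref{eq:rep} continues to hold after $\rho$ with $k=F'(M)>0$. This is bounded, since $F(M)\le1$ and $M\in[x,u(x)]$. Furthermore, by the continuity of $V$,
\[
\lim_{s\uparrow\rho}k_s=\frac{V(i,M_\rho,M_\rho)-V(i,i,M_\rho)}{M_\rho-i}=\frac{F(M_\rho)}{M_\rho-i}>0 .
\]
The case $M_\rho=u(I_\rho)$ follows by reflecting space and replacing $V$ by $1-V$, which preserves the sign of the slope.
\end{proof}

For $X\in\A(x)$ define
\begin{equation}\label{eq:zeta}
\zeta=\inf\{t\ge0:\kappa(I_t,M_t)\ge0\}.
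\end{equation}
By Lemma~\ref{lem:slope} we have $\zeta<\rho$, with $k<0$ on $[0,\zeta)$ and $k\ge0$ on $[\zeta,\tau)$.

\begin{theorem}\label{thm:switch}
Let the standing assumption hold, let $\ell,u$ be a pair of barriers, and let $x\in\R$.
\begin{enumerate}
\item[(i)] If $v'(x)\ge0$, then $X^*$ maximizes $J$ over $\A(x)$.
\item[(ii)] If $v'(x)<0$, then the one-switch process $X^\circ$ with switching time \eqref{eq:zeta} satisfies $J(X^\circ)>J(X^*)$. If in addition $\ul b$ is the smallest ratio, then $X^\circ$ maximizes $J$ over $\A(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The variable $V(I_\tau,Y_\tau,M_\tau)$ is the indicator of success. We insert \eqref{eq:S} into \eqref{eq:rep}. The Brownian integral has a bounded integrand and $\E\tau<\infty$. The drift is integrable, because $k$ is bounded and $\E\int_0^\tau S'(Y_s)(b(Y_s)-\beta_s)\,ds=S(x)-\E S(Y_\tau)$ is finite. So for every stopping time $\theta\le\tau$,
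\begin{equation}\label{eq:loss}
J(X)=\E V(I_\theta,Y_\theta,M_\theta)-\E\int_\theta^\tau k_sS'(Y_s)\big(b(Y_s)-\beta_s\big)\,ds .
\end{equation}
If $v'(x)\ge0$, then $k\ge0$, and $\theta=0$ gives (i).

Now let $v'(x)<0$, and let $\ul\zeta>0$ be the time \eqref{eq:zeta} for $\ul Y$. Applying \eqref{eq:loss} to $X^\circ$ with $\theta=0$ gives
\begin{equation}\label{eq:gain}
J(X^\circ)-J(X^*)=\E\int_0^{\ul\zeta}\big|\kappa(\ul I_s,\ul M_s)\big|\,S'(\ul Y_s)\,(b-\ul b)(\ul Y_s)\,ds>0 .
\end{equation}

To prove optimality, take any $X\in\A(x)$. By continuity $\kappa(I_\zeta,M_\zeta)=0$, so $V(I_\zeta,y,M_\zeta)$ does not depend on $y$. With $\theta=\zeta$, equation \eqref{eq:loss} yields
\[
J(X)\le\E V(I_\zeta,x,M_\zeta),\qquad J(X^\circ)=\E V(\ul I_{\ul\zeta},x,\ul M_{\ul\zeta}).
\]
Since $\ul b$ is the smallest ratio, we may couple so that $\ul Y\le Y$. If $\ul\zeta\le\zeta$, then $\ul M_{\ul\zeta}\le M_{\ul\zeta}\le M_\zeta$. If $\ul\zeta\ge\zeta$, then $\ul I_{\ul\zeta}\le\ul I_\zeta\le I_\zeta$. So at least one of the inequalities
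\[
\ul I_{\ul\zeta}\le I_\zeta,\qquad\ul M_{\ul\zeta}\le M_\zeta
\]
holds. If both hold, then $V(I_\zeta,x,M_\zeta)\le V(\ul I_{\ul\zeta},x,\ul M_{\ul\zeta})$ by \eqref{eq:mono}. If only one holds, then one of the two ranges contains the other. Since $\kappa$ vanishes at both, the two values of $V$ are equal by Lemma~\ref{lem:slope}(ii). Hence $J(X)\le J(X^\circ)$.
\end{proof}

When $\ul b$ is the smallest ratio, \eqref{eq:gain} is therefore the exact loss from using $X^*$. The switching region $\{\kappa\ge0\}$ depends only on $b$ and the barriers.

We can now show that, for drawdowns and drawups together, neither other clocks nor another candidate for the extremal process can replace the monotonicity of $b$.

\begin{theorem}\label{thm:noclock}
Under the standing assumption, $b$ is nondecreasing if and only if either of the following holds.
\begin{enumerate}
\item[(d)] For each $x$ there is $\hat X\in\A(x)$ with this property: every $X\in\A(x)$ can be coupled with $\hat X$ and with a random increasing homeomorphism $A$ of $[0,\infty)$, not necessarily adapted, so that for all $t$
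\[
\hat M_{A(t)}-\hat Y_{A(t)}\le M_t-Y_t\quad\text{and}\quad\hat Y_{A(t)}-\hat I_{A(t)}\ge Y_t-I_t .
\]
\item[(e)] For each $x$ there is $\hat X\in\A(x)$ that maximizes, for all $a>0$ at once, the probability that a drawup of size $a$ precedes a drawdown of size $a$.
\end{enumerate}
In that case one can take $\hat X=X^*$.
\end{theorem}

\begin{proof}
If $b$ is nondecreasing, \eqref{eq:G} gives (d) with $\hat X=X^*$ and $A(t)=t$. In the coupling of (d), $\hat X$ succeeds whenever $X$ does. So (d) implies (e).

Assume (e). Take $\ell(y)=y-a$ and $u(y)=y+a$, and mark the dependence on $a$ by a subscript. Here $R_a=\{0\le m-i<a\}$. With $\Delta_a(z)=S(z+a)-S(z)$ we have, as in \cite{PVH,ZH},
\begin{equation}\label{eq:Va}
V_a(i,y,m)=\frac{S(y)-S(i)}{\Delta_a(i)}+\int_{m-a}^i\frac{S(z+a)-S(y)}{\Delta_a(z)^2}\,S'(z)\,dz,\qquad m-i\le a.
\end{equation}
To check this, note that the right side is affine in $S(y)$, that its $m$-derivative vanishes at $y=m$, and that its $i$-derivative vanishes at $y=i$. For $m=i+a$ it equals $1$ at $y=m$ and $0$ at $y=i$. It\^o's formula and optional stopping give \eqref{eq:Va}. In particular,
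\begin{equation}\label{eq:ka}
\kappa_a(i,m)=\frac1{\Delta_a(i)}-\int_{m-a}^i\frac{S'(z)}{\Delta_a(z)^2}\,dz .
\end{equation}

Compare $\hat X$ with the process that follows it until $\zeta_a$ and then continues with drift $b$. By \eqref{eq:loss} with $\theta=\zeta_a$, the optimality of $\hat X$ forces $\hat\beta_s=b(\hat Y_s)$ for almost all $(s,\omega)$ such that
\[
\hat M_s-\hat I_s<a\quad\text{and}\quad\kappa_a(\hat I_s,\hat M_s)>0 .
\]
For $s>0$ the range $\hat M_s-\hat I_s$ is positive, and by \eqref{eq:ka} both conditions hold for all rational $a$ slightly larger than it. Hence $\hat\beta=b(\hat Y)$ almost everywhere, and $\hat Y$ has the law of $Y^*$. So $X^*$ is optimal for all $x$ and $a$. By Theorem~\ref{thm:switch}(ii), every $v_a$ is nondecreasing.

Finally, put $i=y=m=x$ and $z=x-ar$ in \eqref{eq:Va}, and use the expansion $S'(x+h)/S'(x)=1-2b(x)h+O(h^2)$. As $a\downarrow0$,
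\[
v_a(x)=\int_0^1(1-r)\big(1+ab(x)(1-r)\big)\,dr+O(a^2)=\frac12+\frac{ab(x)}3+O(a^2).
\]
Thus $b=\lim_{a\downarrow0}3(v_a-\frac12)/a$ is nondecreasing.
\end{proof}

\section{Some Special Models}\label{sec:special}

\subsection{Switching between Two Regimes}
We now fix the criterion and ask how much $X^*$ can lose as the model varies.

\begin{theorem}\label{thm:gap}
Fix a pair of barriers $\ell,u$ and an initial state $x$.
\begin{enumerate}
\item[(i)] If $\ell$ is constant on $[x,u(x)]$ or $u$ is constant on $[\ell(x),x]$, then $X^*$ maximizes $J$ in every model that satisfies the standing assumption.
\item[(ii)] Otherwise, for every $\eps>0$ there is a model $\K(y)=\{(b(y),1),(\ul b(y),1)\}$, with smooth bounded drifts $\ul b<b$, in which $J(X^*)<\eps$ and a one-switch process $X$ has $J(X)>1-\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $u$ be constant on $[\ell(x),x]$, and let $\ell(x)<i<x$, so that $(i,x)\in R$. From any state with maximum $x$ and minimum in $[\ell(x),x]$, the target is the fixed level $u(x)$. To reach it from $i$, the process must pass through $x$. Hence $V(i,i,x)\le V(x,x,x)=V(i,x,x)$, that is, $\kappa(i,x)\ge0$. Letting $i\uparrow x$ gives $v'(x)\ge0$, and Theorem~\ref{thm:switch}(i) applies. The other case follows by reflection.

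(ii) We have $\ell(u(x))>\ell(x)$ and $u(\ell(x))<u(x)$. Choose $y_-\in(\ell(x),x)$ close to $\ell(x)$ and $y_+\in(x,u(x))$ close to $u(x)$, so that
\[
y_-<\ell(y_+),\qquad u(y_-)<y_+ .
\]
Then choose $h>0$ so small that $y_-<x-2h$, $x+h<y_+$, and
\begin{gather}
\ell(x+h)<y_--h,\qquad u(x-2h)>y_++h,\label{eq:h1}\\
y-\ell(y)>2h,\quad u(y)-y>2h\qquad\text{for }y\in[\ell(x),u(x)].\label{eq:h2}
\end{gather}
Let $\Psi$ be a smooth double-well potential with bounded derivative such that
\begin{gather*}
\Psi'<0\text{ on }(-\infty,y_-)\cup(x-h,y_+),\qquad\Psi'>0\text{ on }(y_-,x-h)\cup(y_+,\infty),\\
\min\{\Psi(y_--h),\Psi(y_++h)\}>\Psi(x-h).
\end{gather*}
Put $b=-n\Psi'$ and $\ul b\equiv-nL$, where $L>\sup|\Psi'|$. For large $n$, the extremal process will visit the upper well first and thereby raise its floor. Its competitor will visit the lower well first and thereby lower its target.

We use two facts, each of which holds with probability tending to one as $n\to\infty$.

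\emph{Exit.} Suppose that $\Psi$ has a unique maximum point on $[z_1,z_2]$, and that this point lies strictly to one side of the starting point $y\in(z_1,z_2)$. Then the diffusion with drift $b$ leaves $(z_1,z_2)$ on the opposite side. This follows from the exit formula with $S'=e^{2n\Psi}$.

\emph{Sliding.} Suppose that $z<y$ and that the drift is at most $-cn$ on $[z,y+h/2]$, with $c>0$ fixed. Then the diffusion from $y$ reaches $z$ without a rise of size $h/2$ on the way. Indeed, this happens whenever $|W|<h/4$ up to time $(y-z+h)/(cn)$. The mirror statement holds for positive drifts.

By the strong Markov property, $Y^*$ goes through the following stages with probability tending to one. First, from $x$, it leaves $(x-h,y_+)$ at $y_+$. Next, it leaves $(x-2h,y_++h)$ at $x-2h$. Up to this moment $Y^*\le y_++h<u(x-2h)\le u(I^*)$ by \eqref{eq:h1}, so it has not reached the target. Now $Y^*=I^*=x-2h$, and its floor is at least $\ell(y_+)$. If $\ell(y_+)\ge x-2h$, it has already hit the floor. Otherwise it slides down to $\ell(y_+)$, because $[\ell(y_+),x-3h/2]\subset(y_-,x-h)$. During the slide $Y^*-I^*\le h/2$, so by \eqref{eq:h2} it hits the floor before the target. Hence $J(X^*)\to0$.

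Let $X$ be the one-switch process that switches on reaching $y_-$. With probability tending to one, it first slides from $x$ down to $y_-$, and then leaves $(y_--h,x)$ at $x$. Up to this moment $Y\ge y_--h>\ell(x+h)\ge\ell(M)$, so it has not hit the floor. Now $Y=x$, $M\le x+h$, and its target is at most $u(y_-)$. If $u(y_-)\le x$, it has already succeeded. Otherwise it slides up to $u(y_-)$, because $[x-h/2,u(y_-)]\subset(x-h,y_+)$. During the slide $M-Y\le3h/2$, so by \eqref{eq:h2} it reaches the target before the floor. Hence $J(X)\to1$.
\end{proof}

In this construction $S$ maps $\R$ onto $\R$. It turns $Y^*$ into a time-changed Brownian motion and $\ell,u$ into another pair of barriers. The second regime served only for the initial descent, and any sufficiently negative constant drift does the same. So for suitable barriers the gap in (ii) occurs even with a state-independent set $\K=\{(0,1),(-C,1)\}$.

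\subsection{Controlling a Mean-Reverting Surplus}
The necessity proof in Theorem~\ref{thm:order} uses $\alpha=1$. Here is a model in which the ordering fails for every $\alpha\in(0,1]$, already in expectation. Let $\K(y)=\{(-y,1),(-y-1,1)\}$ and $x=0$. All clocks are the identity, and $Y^*$ is an Ornstein--Uhlenbeck process.

Fix $r>0$, let $t>2r$, and let $Y$ switch at time $t-r$. With a common Brownian motion, $G=Y^*-Y\ge0$ solves $G'=1-G$ before the switch and $G'=-G$ after it. So $G\ge1-e^{-r}$ on $[r,t-r]$, and $G_t\le e^{-r}$.

As $t\to\infty$ we have $M^*_t\to\infty$, while the maxima of $Y^*$ over $[0,r]\cup[t-r,t]$ are tight. With probability tending to one these maxima are below $M^*_t-1$, and then $M^*_t-M_t\ge1-e^{-r}$. Since $M^*_t\ge M_t$ always,
\[
\liminf_{t\to\infty}\Big(\E[Y_t-\alpha M_t]-\E[Y^*_t-\alpha M^*_t]\Big)\ge\alpha(1-e^{-r})-e^{-r}.
\]
The right side is positive once $r>\log(1+1/\alpha)$.

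\subsection{Controlling Investment in Two Assets}
An investor holds all her wealth in one of two assets and may change between them at any time. Both have volatility $\varsigma>0$, and their rates of return are $\varsigma^2$ and $0$. Thus
\[
\K(y)=\{(\varsigma^2y,\varsigma y),(0,\varsigma y)\},\qquad b(y)=1/y,\qquad\ul b(y)=0 .
\]
She starts with $x>a>0$, and wants her wealth to rise by $a$ from its minimum before it falls by $a$ from its maximum. Only states in $[x-a,x+a]$ matter. The standing assumption is therefore met after freezing the coefficients outside a slightly larger compact interval in $(0,\infty)$.

With $S(y)=-1/y$, formula \eqref{eq:Va} becomes
\[
V(i,y,m)=\frac12+\frac{m^2-i^2}{2a^2}-\frac{m^3-i^3-a^3}{3a^2y},
\]
so that
\[
v(x)=\frac12+\frac a{3x},\qquad\kappa(i,m)=\frac{m^3-i^3-a^3}{3a^2}.
\]
Since $v'<0$, holding the better asset throughout is not optimal for any initial wealth $x>a$. By Theorem~\ref{thm:switch}, it is optimal to hold the asset with zero return until
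\[
M_t^3-I_t^3=a^3,
\]
and the better asset from then on.

\end{document}
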